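# The accuracy of $k$-NN costs $k^{1-2/d}$ parallel $1$-NN searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a majority vote of $I$ independently randomized $1$-NN rules, each storing $m$ prototypes, can be as accurate as $k$-NN on $n$ points in $\mathbb R^d$. We compare with the actual risk of $k$-NN and assume nothing about the labels. For $d\ge3$ and marginals satisfying a coarse doubling condition, the answer is $m=(n/k)(k/I)^{d/2}$, up to factors $n^{o(1)}$. With that many prototypes, a denoised vote has at most $1+\epsilon$ times the excess risk of $k$-NN, when $k$ is specified up to a factor $1+\epsilon$. With polynomially fewer, no preprocessing succeeds, even one that knows the distribution. Thus, with $n$ prototypes per machine, about $k^{1-2/d}$ machines are necessary and sufficient. In the plane, one machine with near-linear memory and logarithmic query time suffices for every density.

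## 1 INTRODUCTION

The $k$-nearest neighbor ($k$-NN) classifier usually needs a large $k$ to be accurate, which makes prediction slow. Xue and Kpotufe (2018) proposed moving this work to training time. Their method, subNN, gives each of $I$ machines a subsample of size $m$, *denoised* by replacing its labels with $k$-NN predictions. Each machine answers a query with one $1$-NN search, and the majority label is returned. When the regression function is Hölder of order at most one, a single machine with $m\approx n/k$ attains the minimax rate.

This result matches the worst-case bound for $k$-NN over a smoothness class. On a given distribution, $k$-NN may do far better than that bound, and the result does not say what is then lost by switching. It also does not depend on $I$, so it leaves open what the additional machines are worth.

In this work we compare with $k$-NN distribution by distribution. The two resources then obey the law
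$$m\approx\frac nk\Big(\frac kI\Big)^{d/2}.$$
At $I=k$ this is the budget of bagging. At $I=1$ it gives $m\approx nk^{d/2-1}$, which exceeds the sample size exactly when $d\ge3$.

The intuition for the upper bound is as follows. A sum of $k$ labels fluctuates by about $\sqrt k$, so we only need to compute it to that precision. Cut the data domain into $(n/k)t^d$ cells, within each of which only $k/t$ neighbors change. Store one denoised sum per cell, and let the machines estimate the change by sampling. Their combined error is $k/(t\sqrt I)$, which is small enough when $t\approx\sqrt{k/I}$. Most of our work goes into showing that this cannot be improved.

### Detailed Results And Related Work

Theorem 1 attains the law up to logarithmic factors. Theorem 2 gives a matching lower bound for any fixed number of machines and any $d\ge2$, with a constant gap in risk. Theorem 3 gives a matching lower bound along the whole curve for $d\ge3$. The lower bounds allow arbitrary prototypes and labels. They use only the convexity of Voronoi cells, so they also apply to forests of trees with linear splits.

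Earlier guarantees for fast substitutes of $k$-NN give consistency, or rates under smoothness assumptions. This includes bagged $1$-NN (Biau et al., 2010; Samworth, 2012), votes over data splits (Qiao et al., 2019; Ryu and Kim, 2022), hashing (Efremenko et al., 2020), and prototype rules (Györfi and Weiss, 2021; Kerem and Weiss, 2023; Bettinger et al., 2026). Besides subNN, the closest is the rule of Ryu and Kim, which is nearly minimax with $I\approx k$ and $m\approx n/k$. Theorem 1 needs no smoothness or margin condition, and it preserves the leading constant of the risk up to $1+\epsilon$.

Known obstacles to nearest neighbor compression include computational hardness (Gottlieb et al., 2014) and counting (Anthony, 2026). Our lower bounds are of a different kind, since they hold even when every machine could store the whole sample. In computational geometry, Har-Peled and Kumar (2014) approximate $k$-NN *distances* in space about $n/k$. Our upper bound is closer in spirit to space–time tradeoffs for range counting (Matoušek, 1993).

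The proofs borrow several ideas. The upper bound uses $\epsilon$-nets (Haussler and Welzl, 1987) and the description of higher-order Voronoi diagrams as power diagrams (Aurenhammer, 1990). The lower bounds use the encoding of halfspaces by reflected points (see Gunn and Kuncheva, 2019), the discriminator argument of Hajnal et al. (1993), and local nondeterminism (Berman, 1973). We also use a three-dimensional version of the decomposition of convex sets into triangles familiar from discrepancy theory (Beck, 1988).

**Paper outline.** Section 2 gives the setting and the procedure, and Section 3 states the results. Section 4 contains the analysis, except for one geometric construction, which is in the appendix.

## 2 PRELIMINARIES

### 2.1 Distributional Assumptions

We observe i.i.d. pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ in $\mathbb R^d\times\{\pm1\}$, where the dimension $d$ is fixed. To rule out ties we assume throughout that $P_X$ has a density, which need not be bounded. We ignore the null set of queries that are equidistant from two sample points. The law of $Y$ given $X$ is arbitrary.

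For $d\ge3$, our best bound on memory uses the following condition. It is a weak form of the doubling conditions common in this literature (Kpotufe, 2011; Ryu and Kim, 2022).

**Assumption 1** (Coarse doubling). There is $C_0\ge1$ such that, for all $x$ in the support of $P_X$ and all $r>0$,
$$P_X(B(x,2r))\le C_0\max\{P_X(B(x,r)),\,k/n\}.$$

We write $|K|$ for the volume of a set $K$. The letters $C,c$ denote positive constants that depend only on the fixed parameters of each statement.

### 2.2 Classification Procedure

Let $h^*$ be the Bayes classifier and $\mathrm{err}(h)=\mathbb P(h(X)\ne Y)$. The excess risk is $\mathcal E(h)=\mathbb E\,\mathrm{err}(h)-\mathrm{err}(h^*)$, where the expectation is over the sample and any randomization.

**Definition 1** ($k$-NN). Let $V_k(x)$ be the sum of the labels of the $k$ sample points nearest to $x$. The $k$-NN classifier is $h_k=\operatorname{sign}V_k$, with $\operatorname{sign}0=1$.

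**Definition 2** (Votes). For odd $I$, an *$(I,m)$-vote* is the majority $\bar h$ of random classifiers $f_1,\dots,f_I:\mathbb R^d\to\{\pm1\}$. Up to null sets, each $f_i$ is constant on the cells of a partition into convex sets, and the expected number of its cells is at most $m$. The vote is *independent* if the $f_i$ are i.i.d. given the sample and a shared random seed.

SubNN, bagged $1$-NN and majority-vote random forests are independent votes.

Our procedure has an accuracy parameter $0<\epsilon<1$. For large constants $C_2=C_2(d)$ and $C_1=C_1(d,\epsilon)$, put
$$t=C_1\sqrt{k/I}\,\ln^2n,\qquad \pi=t/k,\qquad \Delta=C_2(\ln n)/\pi .$$
Let $R_0,R_1,\dots,R_I$ be independent subsamples, each keeping every sample point independently with probability $\pi$.

**Definition 3** (Denoised cells). Draw an integer $j$ uniformly from $[(1+\epsilon/3)t,(1+2\epsilon/3)t]$. Let $a(x)$ be the $j$-th nearest point to $x$ in $R_0$, and let $B(x)$ be the closed ball centered at $x$ with $a(x)$ on its boundary. Let $V(x)$ be the sum of the labels of *all* sample points in $B(x)$.

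A *coarse cell* is a set of queries sharing the same $a(x)$ and $R_0\cap B(x)$. In each coarse cell, fix a reference point $x_0$ and compute $V(x_0)$. (If $R_0$ has fewer than $j$ points, all machines return a constant.)

**Definition 4** (Corrected vote). Machine $i$ draws $U_i$ uniformly from $[-3\Delta,3\Delta]$. For $x$ in the coarse cell of $x_0$, let
$$\hat V_i(x)=V(x_0)+\frac1\pi\sum_{X_l\in R_i}Y_l\big(\mathbf 1\{X_l\in B(x)\}-\mathbf 1\{X_l\in B(x_0)\}\big),$$
$$f_i(x)=\begin{cases}\operatorname{sign}V(x_0)&\text{if }|V(x_0)|>\Delta,\\ \operatorname{sign}(\hat V_i(x)+U_i)&\text{otherwise.}\end{cases}$$

The label $f_i(x)$ depends only on the *fine cell* of $x$, which is specified by $a(x)$ and $N_i(x)=(R_0\cup R_i)\cap B(x)$. Lemma 1 below gives each fine cell a prototype in $\mathbb R^{d+1}$, so that $f_i$ is an ordinary $1$-NN rule applied to $(x,0)$. The machine retains only some of these prototypes:

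- By default, it retains the cells for which $N_i(x)$ has at most $8t$ points.
- Under Assumption 1, call the first $\lceil 3(n/k)\ln n\rceil$ sample points *anchors*. The machine instead retains a cell if $N_i(x)$ lies among the $\lceil16C_0^2t\rceil$ points of $R_0\cup R_i$ nearest to some anchor.

All labels are computed in advance. Prediction takes one $1$-NN search per machine, followed by a majority vote.

## 3 OVERVIEW OF RESULTS

**Theorem 1.** *Fix $d\ge1$ and $0<\epsilon<1$. Let $C\ln^4n\le k\le n/20$, and let $I\le k$ be odd. For every distribution, the corrected vote is an independent $(I,m)$-vote of $1$-NN rules with*
$$\mathcal E(\bar h)\le(1+\epsilon)\max_{k\le k'\le(1+\epsilon)k}\mathcal E(h_{k'})+n^{-2}.\tag{1}$$
*If $d\le2$, or if Assumption 1 holds, then*
$$m\le C\,\frac nk\Big(\frac kI\Big)^{d/2}\ln^{2d+1}n,\tag{2}$$
*where $C$ depends on $C_0$ in the second case. In general, (2) holds with $(n/k)^{\lceil d/2\rceil}$ in place of $n/k$.*

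For $d=2$ and $I=1$, prediction is point location in a planar power diagram. It takes $O(\log n)$ time and $\tilde O(n)$ expected space.

For the converse, call a distribution *easy for $k$-NN* if it has three properties:

- $P_X$ is supported on a cube, and its density is at least $c(d)$ times the uniform density.
- Assumption 1 holds with $C_0=C_0(d)$.
- $\mathcal E(h_{k'})\le n^{-2}$ for every $k'\in[k,2k]$.

On such a distribution the right side of (1) is at most $3n^{-2}$. In the next two theorems the distribution depends on $n,k,I$, and the vote may be built with full knowledge of it.

**Theorem 2.** *Fix $d\ge2$ and an odd $I$. For $C\ln n\le k\le n/20$, there is a distribution, easy for $k$-NN, on which every $(I,m)$-vote with*
$$m\le c\,\frac nk\Big(\frac k{\ln n}\Big)^{d/2}$$
*has $\mathcal E(\bar h)\ge c$.*

**Theorem 3.** *Fix $d\ge3$ and $0<\epsilon<1$. Let $n$ be large, $k\le n/20$, and let $I\le kn^{-\epsilon}$ be odd. There is a distribution, easy for $k$-NN, on which every independent $(I,m)$-vote with*
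$$m\le n^{-\epsilon}\,\frac nk\Big(\frac kI\Big)^{d/2}$$
*has $\mathcal E(\bar h)\ge n^{-\epsilon}/\sqrt I$. The same holds for arbitrary $(I,m)$-votes if $I$ is replaced by $I^2$ in all three inequalities.*

Setting $m=n$ gives the statement in the title. For $d\ge3$ and $k$ a fixed power of $n$, an independent vote achieves (1) under Assumption 1 with $\tilde O(k^{1-2/d})$ machines. It cannot do so with $k^{1-2/d}n^{-\epsilon}$ machines. As the dimension grows, the saving over $k$ machines therefore disappears, whatever the preprocessing.

## 4 ANALYSIS OVERVIEW

Theorem 1 rests on Lemmas 1 and 2. Both lower bounds follow from Lemmas 3 and 4, which reduce them to finding a labeling that is nearly balanced on every convex set. The main difficulty is Proposition 1, which gives such a labeling with optimal parameters.

### 4.1 Supporting Results

**Lemma 1** (Fine cells are Voronoi cells). *The fine cells of a machine can be assigned prototypes in $\mathbb R^{d+1}$ so that the prototype nearest to $(x,0)$ is that of the cell containing $x$.*

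*Proof.* Describe a cell by $(a,S,S')$, where $S$ and $S'$ are the points of $R_0$ and $R_i$ that are strictly closer to its queries than $a$. Define
$$D_{a,S,S'}(x)=\sum_{b\in S}\|x-b\|^2+\frac12\|x-a\|^2+\frac1{4n}\sum_{b\in S'}\big(\|x-b\|^2-\|x-a\|^2\big).$$
Fix $x$ and $S'$. The $j-1$ points of $S$ have weight $1$, and $a$ has weight in $[1/4,1/2]$. So $D$ is uniquely minimized over $(a,S)$ by taking $S$ to be the $j-1$ nearest points of $R_0$ and $a$ the next one. With this $a$, the last sum is minimized by taking exactly its negative terms. Hence the cell of $x$ is the unique minimizer among all cells.

Each $D$ has the form $(j-\frac12)(\|x-z\|^2+w)$. Add a common constant to make every $w$ nonnegative, and take $(z,\sqrt w)$ as the prototype. ∎

Next we show that near-ties are rare relative to the mistakes of $k$-NN itself.

**Lemma 2** (Near-ties). *For $\epsilon>0$ there are $c_\epsilon,C>0$ such that, for $C\ln n\le k<n$ and every $x$,*
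$$\mathbb P\big(|V_k(x)|\le c_\epsilon\sqrt{k/\ln n}\big)\le\epsilon\,\mathbb P(h_k(x)\ne h^*(x))+n^{-8}.$$

*Proof.* Condition on the distance to the $(k+1)$-th neighbor. Then $V_k(x)=2Z-k$, with $Z\sim\mathrm{Bin}(k,q)$ for some $q$. Put $w=\sqrt{k/\ln n}$.

If $|q-\frac12|>3/w$, Hoeffding's inequality gives $\mathbb P(|V_k(x)|\le w)\le n^{-8}$. Otherwise, for $|2z-k|\le w$,
$$\frac{\mathbb P(Z=z+1)}{\mathbb P(Z=z)}=\frac{(k-z)q}{(z+1)(1-q)}=1+O(1/w).$$
All possible values of $V_k(x)$ in $[-w,w]$ are then equally likely up to an absolute factor. There are $\Omega(w)$ such values of each sign, and only $O(c_\epsilon w+1)$ lie in $[-c_\epsilon w,c_\epsilon w]$. Take $c_\epsilon$ small and $C$ large. ∎

### 4.2 Proof Of Theorem 1

*Accuracy.* Fix $x$ in the support, and let $K$ be the rank of $a(x)$ among all neighbors of $x$, so that $V(x)=V_K(x)$. The variable $K$ is independent of the sample, and its law does not depend on $x$. Since $t\ge C_1\ln^2n$, Chernoff bounds give $k\le K\le(1+\epsilon)k$ except with probability $n^{-3}$.

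Symmetric differences of two balls cut out $n^{O(d)}$ subsets of the sample. A subset with more than $\Delta$ points misses $R_0$ with probability at most $n^{-C_2}$. The balls $B(x)$ and $B(x_0)$ agree on $R_0$. So, except with probability $n^{-3}$, they differ in at most $\Delta$ sample points. Condition on the sample, $R_0$ and $j$, and suppose that this holds.

If $|V(x_0)|>\Delta$, every $f_i(x)$ equals $\operatorname{sign}V(x)$. Otherwise, except with probability $n^{-10}$, the symmetric difference contains at most $2\pi\Delta$ points of $R_i$. In that case $|\hat V_i(x)|\le3\Delta$, and $\mathbb E[f_i(x)\mid R_i]=\hat V_i(x)/(3\Delta)$. The estimate $\hat V_i(x)$ is unbiased for $V(x)$, and always $|\hat V_i(x)|\le3n\Delta$. Therefore
$$\mathbb Ef_i(x)=\frac{V(x)}{3\Delta}+O(n^{-9}).$$
By Hoeffding's inequality, the majority differs from $\operatorname{sign}V(x)$ with probability at most $\exp(-IV(x)^2/32\Delta^2)$. This is at most $n^{-3}$ unless
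$$|V(x)|\le10\Delta\sqrt{(\ln n)/I}=(10C_2/C_1)\sqrt{k/\ln n}.$$
We take $C_1\ge10C_2/c_\epsilon$, so that Lemma 2 applies to this event.

We also need the cell of $x$ to be retained. For the default rule, the $2k$ nearest neighbors contain at most $8t$ points of $R_0\cup R_i$, except with probability $e^{-ct}$.

For the second rule, choose $r$ with $P_X(B(x,r))=4k/n$. Except with probability $O(n^{-10})$, this ball contains $2k$ sample points and an anchor $z$, and $B(x,4r)$ contains at most $16C_0^2t$ points of $R_0\cup R_i$. The cell is then retained, because $B(x)\subset B(z,2r)\subset B(x,4r)$.

A union bound over the machines and Lemma 2 now give
$$\mathbb P(\bar h(x)\ne h^*(x))\le(1+\epsilon)\sum_{k\le k'\le(1+\epsilon)k}\mathbb P(K=k')\,\mathbb P(h_{k'}(x)\ne h^*(x))+n^{-2}.$$
Integrating against $|\mathbb E[Y\mid X=x]|\,dP_X(x)$ proves (1).

*Size.* Fix the sample, $R_0$ and $R_i$. The pair $(a(x),N_i(x))$ determines $j$. We may therefore count the retained pairs for all $j$ together, and divide by the $\Theta(t)$ equally likely values of $j$.

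Under the second rule, each anchor has $O(t)$ associated points. There are $O(t)$ choices of $a$ among them, and the bisectors between $a$ and the others form $O(t^d)$ regions. This gives $O((n/k)\,t^{d+1}\ln n)$ pairs.

Under the default rule, map each $b\in R_0\cup R_i$ to the graph of $x\mapsto\|b\|^2-2b\cdot x$. Retained pairs correspond to facets of this hyperplane arrangement with at most $8t$ hyperplanes below them. For $M$ hyperplanes in general position in $\mathbb R^{d+1}$, there are $O(M^{\lceil d/2\rceil}t^{\lfloor d/2\rfloor+1})$ such faces (Clarkson and Shor, 1989). Here $M$ is binomial with mean at most $2tn/k$. The expected number of pairs is thus $O((n/k)^{\lceil d/2\rceil}t^{d+1})$.

Dividing each count by $\Theta(t)$ gives the stated bounds on $m$. ∎

### 4.3 Hard Distributions

Both lower bounds use the following layout. Given $\lambda\ge1$, put $L=1000\lambda$ and $b=\lfloor(n/20k)^{1/d}\rfloor$. Divide the cube $\Omega=[0,10Lb]^d$ into $b^d$ *blocks* of side $10L$, so that
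$$|\Omega|\asymp(n/k)\lambda^d.$$
The *query ball* of a block with center $z$ is $B(z,\lambda)$. On that block, set $\chi(x)=(1-\|x-z\|/\lambda)_+$. Then $\int\chi\ge c(d)|\Omega|$.

Choose unit vectors $\theta_1,\dots,\theta_J$ within $10^{-3}$ of $(e_1+e_2)/\sqrt2$, any $d$ of them linearly independent. There is then $c_0>0$ such that
$$\text{for every unit vector } v,\text{ at most } d-1 \text{ indices } l \text{ have } |\theta_l\cdot v|<c_0.\tag{3}$$
A *ridge sum* is a function $g(x)=\sum_{l\le J}F_l(\theta_l\cdot x)$, where the profiles $F_l$ are continuously differentiable. We first show that $k$-NN can evaluate the sign of a ridge sum.

**Lemma 3** ($k$-NN evaluates ridge sums). *Let $d\ge2$ and $C\ln n\le k\le n/20$. Let $g$ be a ridge sum with $|F_l|,|F_l'|\le H$ on $\theta_l\cdot\Omega$. Let $\nu$ be a function that vanishes outside the query balls and has $\int|\nu|\le M$ on each of them. Suppose that $g\operatorname{sign}\nu\ge\delta$ wherever $\nu\ne0$, and that*
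$$1\le\lambda\le\frac{c\,\delta}{JH}\sqrt{\frac k{\ln n}}.$$
*Then there is a distribution, easy for $k$-NN, under which every classifier $h$ satisfies*
$$\mathrm{err}(h)-\mathrm{err}(h^*)\ge\frac k{8nM}\int_{h\ne\operatorname{sign}\nu}|\nu|.\tag{4}$$

*Proof.* Put $p=k/n$. Each block will have mass $b^{-d}\in[20p,20\cdot2^dp]$. Consider one block, translated to have center $0$.

Call $o=-Le_1$ the *pivot*. For $x$ in the query ball, let $B_x$ be the open ball centered at $x$ with $o$ on its boundary. It contains the query ball and lies inside the block. For a unit vector $\theta$ with $\theta\cdot e_1\ge\frac12$, and for $|s|\le2\lambda$, let $v(\theta,s)$ be the reflection of $o$ in the hyperplane $\{y:\theta\cdot y=s\}$. Then
$$v(\theta,s)\in B_x\iff\theta\cdot x>s.\tag{5}$$

Let $\theta_0=(e_1-e_2)/\sqrt2$, $w=J\theta_0+\sum_{l\ge1}\theta_l$ and $\bar\theta=w/\|w\|$. Write
$$g(x)=\sum_{l\ge1}\big[F_l(\theta_l\cdot x)+H\theta_l\cdot x\big]+\big[JH\,\theta_0\cdot x\big]-\big[H\|w\|\,\bar\theta\cdot x\big].$$
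Each bracket is a nondecreasing function $F$ of one projection $u\in[-\lambda,\lambda]$, and
$$F(u)=F(-\lambda)+\int_{-\lambda}^{\lambda}\mathbf 1\{u>s\}F'(s)\,ds.$$
By (5), there are positive measures $\mu_+,\mu_-$ of total mass at most $20JH\lambda$ such that $g(x)=\mu_+(B_x)-\mu_-(B_x)$. Here $\mu_+$ is carried by reflections in the directions $\theta_0,\dots,\theta_J$, and $\mu_-$ by reflections in the direction $\bar\theta$. The constant term is represented by an atom with $s=-2\lambda$.

These reflections form three separate clusters. The positive ones lie within $L/50$ of $Le_2$ or $-Le_2$, and the negative ones within $L/50$ of $Le_1$.

Put the following masses in the block.

1. The measures $\kappa\mu_\pm$, with labels $\pm1$, where $\kappa=p/(160JH\lambda)$.
2. The density $p|\nu|/(8M)$, with label $\operatorname{sign}\nu$.
3. An atom of mass at most $p/8$ that cancels the signed mass of item 2. It sits at $v(\theta_0,-2\lambda)$ if its label is positive, and at $v(\bar\theta,-2\lambda)$ otherwise.
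4. Atoms of mass $3p$ at $v(\theta,2\lambda)$ for $\theta=\theta_0,\theta_1,\bar\theta$, each with the label of its cluster.
5. A uniform background of mass $p/8$, with fair random labels.
6. The remaining mass, which exceeds $3p$, at the pivot, with fair random labels.

For $x$ in the query ball, $B_x$ has mass at most $p/2$ and signed mass $\kappa g(x)$. With probability $1-O(n^{-3})$, it contains fewer than $k$ sample points while the pivot holds at least $2k$. For $k\le k'\le2k$, the neighbors of $x$ are then all the points in $B_x$ and some of those at the pivot. Bernstein's inequality gives, with probability $1-O(n^{-3})$,
$$V_{k'}(x)=n\kappa g(x)+O(\sqrt{k\ln n}).$$
By the bound on $\lambda$, this has the sign of $\nu(x)$ wherever $\nu(x)\ne0$.

For a query in a cluster, the neighbors come from that cluster or from the background, and fewer than $k/2$ come from the background. This again holds with probability $1-O(n^{-3})$, and the prediction is then correct.

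The positive and negative parts of items 1–4 are carried by disjoint sets, and the fair labels contribute no excess risk. The excess risk of a classifier is therefore the mass of items 1–4 that it mislabels. This proves (4), and shows that $\mathcal E(h_{k'})=O(n^{-3})$.

To obtain a density, convolve the singular parts with the uniform law on a tiny ball. For a query drawn from item 2, almost surely no other sample point is tied with the pivot. So the estimates persist, by dominated convergence, once the radius is small enough.

Finally, the background gives the lower bound on the density. Assumption 1 follows from that bound together with $P_X(B(x,2r))\le C(r^d/|\Omega|+p)$. ∎

**Lemma 4** (Balanced labelings defeat votes). *Suppose $|\int_K\nu|\le\alpha|K|+\alpha'$ for every convex $K\subset\Omega$. Put*
$$\Gamma=\frac{\alpha|\Omega|+\alpha'm}{\int|\nu|}.$$
*Draw $x$ from the density proportional to $|\nu|$. If $\Gamma\le1/(2I)$, every $(I,m)$-vote differs from $\operatorname{sign}\nu(x)$ with probability at least $1/(4I)$. If $\Gamma\le1/(4\sqrt I)$, every independent $(I,m)$-vote does so with probability at least $1/(64\sqrt I)$.*

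*Proof.* Let $y=\operatorname{sign}\nu(x)$. Summing over cells gives $\mathbb E[yf_i(x)]\le\Gamma$ for every $i$. The average of the $yf_i(x)$ is at least $1/I$ when the vote is right, and at least $-1$ always. This gives the first claim.

For the second, let $F$ be the conditional mean of $yf_1(x)$ given $x$, the sample and the shared seed. Put $u=1/(2\sqrt I)$. From $u/2\ge\mathbb EF\ge u-2\,\mathbb P(F\le u)$ we get $\mathbb P(F\le u)\ge u/4$. By Pinsker's inequality, the majority of $I$ i.i.d. signs with mean at most $u$ is negative with probability at least $\frac12-\sqrt{Iu^2/2}\ge\frac18$. ∎

To prove Theorem 3 we need a labeling whose imbalance is no larger than its margin $\delta$. We place positive and negative mass on the two sides of a rough random surface.

**Proposition 1.** *Fix $d\ge3$ and $0<\gamma<1$, and put $H=n^\gamma$. There is $J=J(d,\gamma)$ such that the following holds for large $n$, for $1/n\le\delta\le1$, and for any layout with $\Omega\subset[0,n]^d$.*

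*There are a ridge sum $g$ with $|F_l|,|F_l'|\le H$ on $\theta_l\cdot\Omega$, and a function $\nu$ supported on the query balls, such that $g\operatorname{sign}\nu\ge\delta$ wherever $\nu\neq0$. The integral of $|\nu|$ is at most $CH\lambda^d$ on each query ball and at least $c|\Omega|$ in total. For every convex $K\subset\Omega$,*
$$\Big|\int_K\nu\Big|\le n^{10\sqrt\gamma}\,\delta\,(1+|K|).\tag{6}$$

The proof is in the appendix.

### 4.4 Proofs Of Theorems 2 And 3

*Proof of Theorem 2.* Let $J$ be a large constant, and set
$$g(x)=\sum_{l\le J}\cos(\theta_l\cdot x+\varphi_l),\qquad\nu=\chi\,g\,\mathbf 1\{|g|\ge1\}.$$
For independent uniform phases, $\mathbb E|g(x)|\ge c\sqrt J$ with $c$ absolute. We can therefore fix phases for which $\int|\nu|\ge c(d)\sqrt J\,|\Omega|$.

Take $\lambda=(c/J)\sqrt{k/\ln n}$, as allowed by Lemma 3 with $\delta=H=1$. For $k\ge C\ln n$ we have $\lambda\ge J/c_0$.

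Consider a segment of length $\ell$. By (3) and integration by parts, all but $d-1$ of the terms $\chi\cos(\theta_l\cdot x+\varphi_l)$ have integral at most $(2+\ell/\lambda)/c_0$ in absolute value along it. Since $|\nu-\chi g|\le1$, the integral of $\nu$ is at most $(d+1)\ell+2J/c_0$ in absolute value.

Slice a convex set $K$ parallel to the longest axis of its John ellipsoid. Its projection along that axis has volume $O(|K|^{1-1/d})$, so
$$\Big|\int_K\nu\Big|\le(d+2)|K|+C_J .$$
If $m\le|\Omega|/C_J$, then $\Gamma\le C(d)/\sqrt J$, which is at most $1/(2I)$ for large $J$. Apply Lemma 4, and then (4) with $M=CJ\lambda^d$. This gives $\mathcal E(\bar h)\ge c$. ∎

*Proof of Theorem 3.* Choose
$$\sqrt\gamma=\frac\epsilon{14d},\qquad\delta=\frac{n^{-11\sqrt\gamma}}{\sqrt I},\qquad\lambda=\frac{\delta\sqrt k}{H^2}.$$
Then $\delta\ge1/n$ and $\lambda\ge n^{-13\sqrt\gamma}\sqrt{k/I}\ge1$. For large $n$, Proposition 1 and Lemma 3 both apply, and the bound on $m$ implies $m\le|\Omega|$.

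By (6), $\Gamma\le Cn^{10\sqrt\gamma}\delta\le1/(4\sqrt I)$. Lemma 4 and (4), with $M=CH\lambda^d$, give
$$\mathcal E(\bar h)\ge\frac c{H\sqrt I}\ge\frac{n^{-\epsilon}}{\sqrt I}.$$
For arbitrary votes, replace $I$ by $I^2$ in the choice of $\delta$, and use the first part of Lemma 4. ∎

**Conclusion.** For $d\ge3$ we have determined the tradeoff between machines and memory for independent votes that match $k$-NN. For coordinated machines the bounds agree only when $I=n^{o(1)}$, and for $d=2$ we have proved agreement only for fixed $I$. The lower bounds concern machines that return labels. The case of real-valued scores remains open.

## A PROOF OF PROPOSITION 1

We construct a random ridge sum that fluctuates at every scale. Lemma 6 shows that the resulting $\nu$ has square-root cancellation on tetrahedra. Lemma 7 shows that no convex curve follows the zero set of $g$ for long. Together they control three-dimensional convex sets, and slicing gives the general case.

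Constants $C,c$ may depend on $d$ and $\gamma$, and $n$ is large. For a subset of a three-dimensional flat, volumes and integrals are three-dimensional.

Fix an integer $q\ge1000d/\gamma$, and let $J=2qd$. Let $G_{il}$ be independent copies of a smooth, centered, stationary Gaussian process on $\mathbb R$, with variance one and covariance supported in $(-1,1)$. White noise convolved with a smooth bump is such a process. Set
$$F_l(u)=\sum_{i=0}^{\lceil3\log_2n\rceil}2^{-i}G_{il}(2^iu),\qquad g(x)=\sum_{l\le J}F_l(\theta_l\cdot x).$$
Fix a nonzero smooth odd function $\psi$, supported in $1\le|u|\le2$ and nonnegative for $u>0$. Define
$$\Phi(u)=\delta^{-1}\psi(u/\delta),\qquad\nu=\chi\,\Phi(g).$$
Then $|\nu|\le C/\delta$, and $\delta\le g\operatorname{sign}\nu\le2\delta$ wherever $\nu\ne0$.

**Lemma 5** (Local nondeterminism). *Let $r<2q$ and $n^{-2}\le\sigma\le1$. Suppose that $x$ is at distance at least $\sigma$ from each of $x_1,\dots,x_r$. Then $g(x)=g'+\sigma'Z$, where $\sigma'\ge c\sigma$ and $Z$ is standard normal and independent of $(g',g(x_1),\dots,g(x_r))$.*

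*Proof.* By (3), some $l$ satisfies $|\theta_l\cdot(x-x_s)|\ge c_0\sigma$ for all $s\le r$. Choose $i$ with $c_0\sigma/2<2^{-i}\le c_0\sigma$, and let $Z=G_{il}(2^i\theta_l\cdot x)$. It is uncorrelated with every other Gaussian term involved, and hence independent of them. ∎

In particular, the conditional density of $g(x)$ given $g(x_1),\dots,g(x_r)$ is at most $C/\sigma$.

For a tetrahedron $S$, put
$$A(S)=\frac{|S|}{\min(1,\operatorname{diam}S)}.$$
By convexity, every section perpendicular to a diameter has area at most $3|S|/\operatorname{diam}S$. Therefore
$$|S\cap B(y,r)|\le6rA(S)\quad\text{for all }y,r.\tag{7}$$

**Lemma 6** (A good realization). *With positive probability, all of the following hold.*

*(a) $|F_l|,|F_l'|\le H/J$ on $[-n^2,n^2]$ for all $l$. In particular, $g$ is $H$-Lipschitz within distance $2$ of $\Omega$.*

*(b) $\int|\nu|\ge c|\Omega|$.*

*(c) For every $w\ge1/n$ and every unit segment within distance $2$ of $\Omega$, the part of the segment where $|g|\le w$ has length at most $Hw$.*

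*(d) Every tetrahedron $S\subset\Omega$ satisfies*
$$\Big|\int_S\nu\Big|\le CH^4\delta\big(\sqrt{A(S)}+|S|\big)+n^{-20}.$$

*Proof.* We show that (b) has probability at least $c$, and that the other statements have probability $1-o(1)$.

(a) The suprema of $|G_{il}|$ and $|G_{il}'|$ on a unit interval have Gaussian tails. A union bound over polynomially many intervals gives the bound $C\ln^{3/2}n\le H/J$.

(b) The variance of $g(x)$ lies in $[J,2J]$, so $\mathbb E|\Phi(g(x))|\asymp1$. Moreover,
$$\mathbb E|\Phi(g(x))\Phi(g(y))|\le \frac C{\min(1,\|x-y\|)}.$$
This follows from Lemma 5 when $\|x-y\|\ge n^{-2}$, and from $|\Phi|\le Cn$ otherwise. Thus $\int|\nu|$ has mean at least $c|\Omega|$ and second moment at most $C|\Omega|^2$. Apply the Paley–Zygmund inequality.

(c) Fix a segment and $w$. For points $x_1,\dots,x_q$ on it, let $\sigma_s$ be the distance from $x_s$ to the earlier points, capped at $1$. By Lemma 5,
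$$\mathbb P\big(|g(x_s)|\le w\text{ for all }s\big)\le\prod_s\min(1,Cw/\sigma_s).$$
Integrating shows that the $q$-th moment of the length is at most $(Cw\ln n)^q$. So the length exceeds $Hw/4$ with probability at most $(C\ln n/H)^q$. Take a union bound over dyadic $w\in[1/n,4]$ and an $n^{-3}$-net of segments. The general case follows from (a).

(d) Apply a smooth dyadic partition of unity to the Fourier transform $\hat\Phi(\xi)=\hat\psi(\delta\xi)$. This gives $\Phi=\sum_T\Phi_T$ over $T=1,2,4,\dots$, with $\hat\Phi_T$ supported in $T/2\le|\xi|\le2T$ for $T\ge2$. Since $\hat\psi$ is a Schwartz function vanishing at $0$, for every $D$ we have
$$|\Phi_T(u)|\le C_D\,\delta T^2\,(1+T|u|)^{-2}(1+\delta T)^{-D}.\tag{8}$$
The terms with $T<H$ sum to at most $C\delta H^2$ uniformly. Taking $D=3+2/\gamma$, those with $T>H/\delta$ sum to at most $C\delta$. Both groups are covered by the term $|S|$ in (d).

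Fix $S$ and $H\le T\le H/\delta$, and put $r=H/T\in[1/n,1]$. Expand $\mathbb E\big(\int_S\chi\,\Phi_T(g)\big)^{2q}$ as an integral over $x_1,\dots,x_{2q}\in S$.

Suppose first that some point is farther than $r$ from all the others. Integrate out its variable $Z$ from Lemma 5. Then
$$\sup_u|\mathbb E\,\Phi_T(u+\sigma'Z)|\le\int|\hat\Phi_T(\xi)|\,e^{-\sigma'^2\xi^2/2}\,d\xi\le C\delta T^2e^{-cH^2}.$$
Such tuples contribute less than any fixed power of $1/n$.

In every other tuple, choose a maximal set of *representatives* at mutual distances greater than $2r$. Each representative has its own partner within distance $r$, so there are $s\le q$ of them. Every other point lies within $2r$ of a representative.

Bound the factor of each non-representative by its supremum, and integrate over its position. By (7) and (8), each contributes at most $C\beta_2$, where
$$\beta_1=\delta TH\,A(S),\qquad\beta_2=\min(\beta_1,\ \delta H^3/T).$$
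For the representatives, use Lemma 5 successively, together with $\int|\Phi_T|\le C\delta T$. Each gives a factor $C\delta T/\sigma$, where $\sigma\in[r,1]$ is its capped distance to the earlier representatives. By (7), this factor integrates to at most $C\delta TA(S)\ln n\le C\beta_1$.

Since $\beta_2\le\beta_1$, these tuples contribute at most
$$C\sum_{s\le q}\beta_1^s\beta_2^{2q-s}\le C(\beta_1\beta_2)^q\le C\big(\delta H^2\sqrt{A(S)}\big)^{2q}.$$
By Markov's inequality, $|\int_S\chi\Phi_T(g)|\le\delta H^3\sqrt{A(S)}+n^{-30}$, except with probability $CH^{-2q}\le Cn^{-2000d}$.

Take a union bound over the $O(\ln n)$ values of $T$ and all tetrahedra with vertices in an $n^{-100}$-net of $\Omega$. By (a), $\nu$ is $Cn^3$-Lipschitz. So rounding the vertices changes both sides of (d) by $o(n^{-20})$. ∎

Fix such a realization. By (c) and Fubini's theorem, the integral of $|\nu|$ over a query ball is at most $CH\lambda^d$. It remains to prove (6).

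**Lemma 7** (Convex curves). *Let $w\ge1/n$. On a planar convex arc in $\Omega$ of length $\ell$, the set where $|g|\le w$ has length at most $Cn^{4\sqrt\gamma}(1+\ell)\,w$.*

*Proof.* We may assume $w<1$. Put $M=\lceil n^{\sqrt\gamma}\rceil$. Cut the arc into $O(M+\ell)$ parts, each with length at most $1$ and total turning at most $1/M$.

Subdivide one part into nested pieces of length $M^{-i}$, for $i=0,1,\dots$, allowing the last piece to be shorter. Call a piece *active* if it contains a point where $|g|\le w$.

Suppose $M^{-i-1}\ge w$. When both are parametrized by arclength, a piece of level $i$ stays within $M^{-i-1}$ of its initial tangent segment. Each active child therefore gives its own interval of length $M^{-i-1}$ on that segment, on which $|g|\le3HM^{-i-1}$. By Lemma 6(c), a piece has at most $3H^2$ active children.

Stop at the last level with $M^{-i}\ge w$. Then $i\le1/\sqrt\gamma$ and $M^{-i}<Mw$. The active pieces have total length at most $(3H^2)^{1/\sqrt\gamma}Mw\le Cn^{3\sqrt\gamma}w$. Summing over the parts proves the claim. ∎

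**Proof of (6).** We first treat a convex set $K\subset\Omega$ in a three-dimensional flat. We may assume that $K$ is closed. We may also assume $|K|\ge n^{-2}$, since otherwise $|\int_K\nu|\le C\delta$.

Let $W_1\ge W_2\ge W_3$ be the semiaxes of the John ellipsoid of $K$. Then $W_1W_2W_3\asymp|K|$ and $W_3\ge cn^{-4}$. Rescale along these axes to *normalized coordinates*, in which $B(0,1)\subset K\subset B(0,3)$. Lengths and volumes refer to the original coordinates unless we say otherwise.

*Step 1: decomposition into tetrahedra.* In normalized coordinates, the gauge $\phi$ of $K$ is convex and $1$-Lipschitz. The map $u\mapsto\hat u=u/\phi(u)$ is bi-Lipschitz from the surface of $[-1,1]^3$ onto $\partial K$, with absolute constants.

Divide each face of the cube into two right isosceles triangles. Repeatedly bisect each triangle $abc$ at the midpoint $z$ of its hypotenuse $ab$. Generation $i$ has $O(\tau^{-2})$ triangles with sides of order $\tau=2^{-i/2}$. Their sides and bisecting segments lie on $O(1/\tau)$ lines.

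Start with the twelve tetrahedra $\operatorname{conv}(0,\hat a,\hat b,\hat c)$. The quadrilateral $0\hat a\hat z\hat b$ is planar and convex. So each bisection adds exactly the tetrahedron $\operatorname{conv}(\hat a,\hat b,\hat c,\hat z)$, whose normalized volume is
$$\frac{|\det(a,b,c)|}{12\,\phi(a)\phi(b)\phi(c)\phi(z)}\big(\phi(a)+\phi(b)-2\phi(z)\big).$$
All these tetrahedra have disjoint interiors and exhaust $K$ up to a null set.

The determinant is $O(\tau^2)$. Along any one line the second differences sum to $O(\tau)$, because the slope of $\phi$ is monotone and bounded. The tetrahedra $S$ added in one generation therefore satisfy
$$\sum_S|S|\le C\tau^2|K|.\tag{9}$$

Stop when $\tau\le n^{-4}$. By (9), the remainder contributes at most $C\delta|K|$ to the integral. There are $O(n^8)$ tetrahedra, so the additive errors in Lemma 6(d) total at most $\delta$. The terms $|S|$ in that lemma and the twelve initial tetrahedra contribute at most $CH^4\delta(1+|K|)$.

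*Step 2: few small tetrahedra meet the support.* Fix a generation and a dyadic $\rho\le1$. Let $\mathcal S_\rho$ be the set of its tetrahedra that meet $\{\nu\ne0\}$ and have diameter in $(\rho/2,\rho]$. Put $\omega=\min(1,\rho/\delta)$ and $Q=Hn^{4\sqrt\gamma}$. We claim that
$$\#\mathcal S_\rho\le\frac{CQ}{\omega\tau}\Big(1+\frac\rho\tau\Big).\tag{10}$$

Charge each tetrahedron to its longest edge $\hat u\hat v$. The segment $uv$ lies on one of $O(1/\tau)$ lines, and is charged $O(1)$ times. The charged segments on one line split into $O(1)$ families with disjoint interiors. Fix one family.

The image of the line is a planar convex arc. Replace the subarcs corresponding to the family by their chords $\hat u\hat v$. The result is a convex arc of normalized length $O(1)$.

Each chord has normalized length at least $c\tau$ and original length at most $\rho$. So its direction is stretched by at most $C\rho/\tau$ on returning to the original coordinates. In a plane, the directions with this property form either two opposite arcs or the whole circle. The tangent of a convex arc turns monotonically. Hence all the chords lie in at most three subarcs, of total original length at most $C\rho/\tau$.

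On each chord, $|g|\le2\delta+H\rho\le3H\rho/\omega$, and each chord is longer than $\rho/2$. By Lemma 7, the family has at most $CQ(1+\rho/\tau)/\omega$ members. This proves (10).

*Step 3: summation.* If $S\in\mathcal S_\rho$ and $\rho<\delta$, then $A(S)\le\rho^2$, and so
$$\Big|\int_S\nu\Big|\le \frac{C|S|}{\delta}\le C\delta\,\omega\sqrt{A(S)}.$$
In Lemma 6(d) we may therefore replace $\sqrt{A(S)}$ by $\omega\sqrt{A(S)}$ for every $S\in\mathcal S_\rho$. There are three cases.

- For tetrahedra of diameter greater than $1$, we have $A(S)=|S|$. There are $O(\tau^{-2})$ of them, so Cauchy–Schwarz and (9) give $\sum\sqrt{A(S)}\le C\sqrt{|K|}$.

- For $\tau\le\rho\le1$, we have $A(S)\le2|S|/\rho$. Cauchy–Schwarz, (9) and (10) give
$$\sum_{\mathcal S_\rho}\omega\sqrt{A(S)}\le C\omega\Big(\frac{Q\rho}{\omega\tau^2}\cdot\frac{\tau^2|K|}\rho\Big)^{1/2}\le CQ\sqrt{|K|}.$$

- For $\rho<\tau$, project $S$ along the longest John axis. The projection lies in a rectangle with sides $C\tau W_2$ and $C\tau W_3$, so $A(S)\le C\tau^2W_2W_3$. By (10),
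$$\sum_{\mathcal S_\rho}\omega\sqrt{A(S)}\le CQ\sqrt{W_2W_3}\le CQ|K|^{1/3}.$$

There are $O(\ln n)$ generations. Every diameter is at least $c\tau W_3$, so there are also $O(\ln n)$ relevant values of $\rho$. Altogether,
$$\Big|\int_K\nu\Big|\le Cn^{9\sqrt\gamma}(\ln n)^2\,\delta\,(1+|K|).\tag{11}$$

*Step 4: general dimension.* Let $K\subset\Omega$ be a $d$-dimensional convex set with John semiaxes $W_1\ge\dots\ge W_d$. Slice it parallel to the three longest axes. The nonempty slices are indexed by a set of $(d-3)$-dimensional volume at most
$$CW_4\cdots W_d\le C|K|^{1-3/d}\le C(1+|K|).$$
Integrating (11) over the slices gives the same bound for $K$, with a larger constant. For large $n$, this proves (6). ∎
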